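\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{solvability}{Solvability Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Scale-free Output Synchronization of Heterogeneous Introspective
Right-invertible Agents subject to Unknown, Non-uniform Constant Input Delays:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
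This paper gives a short proof of the scale-free output synchronization theorem
of Nojavanzadeh, Liu, Saberi and Stoorvogel. The agents are linear,
right-invertible and detectable from their own measurements, with a common bound
on the orders of their infinite zeros. The graph contains a directed spanning
tree. The delays are constant, act at the inputs of the pre-compensated agents,
and are unknown except for an upper bound, which may be arbitrarily large. One
argument covers continuous and discrete time, with the original protocols and
the original range of gains. The closed loop is reduced to a cascade in which
only the last stage is delayed, and one Riccati identity rules out non-decaying
modes of that stage. The existence of the pre-compensators and the low-gain
property are proved as well.
\end{abstract}

\section{Introduction}

A multi-agent system (MAS) synchronizes when its agents, each communicating only
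with its neighbors, approach a common trajectory. If the agents have different
models, their states need not be comparable, and agreement is sought for their
outputs.

An agent that measures part of its own state is called introspective. Yang,
Saberi, Stoorvogel and Grip \cite{yang} showed that local feedback can give
introspective right-invertible agents a common target model, up to a decaying
disturbance. Their construction consists of squaring down, rank equalization and
an observer-based feedback. The discrete-time version is due to Wang, Saberi and
Yang \cite{wsy}.

Delays in networks of identical higher-order agents were treated by low-gain
feedback in \cite{wang-c,wang-d} for uniform delays, and in \cite{zhang} for
non-uniform delays. Scale-free protocols, whose design uses neither the graph
nor the number of agents, were obtained for regulated synchronization of
identical agents with input delays in \cite{liu-c,liu-d}. Nojavanzadeh, Liu,
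Saberi and Stoorvogel \cite{source} combined these lines of work to obtain
scale-free output synchronization of heterogeneous agents with non-uniform input
delays.

For its main step, \cite{source} refers to the method of \cite{wang-c,wang-d}.
The shortest accounts of that method for scale-free protocols that we know are
in \cite{liu-c,liu-d}. They first prove stability without delay, and then use a
root-crossing lemma to pass to a condition on the stability boundary. The
boundary is split into two frequency ranges, one handled by a singular value
estimate and the other by a gain-margin lemma. Each time domain has its own
crossing lemma, gain-margin lemma and proof.

In this paper, we prove both Theorems 1 and 2 of \cite{source} by one shorter
argument, under the same assumptions. The simplifications are the following.
\begin{itemize}
\item The delay is handled by inserting a hypothetical non-decaying mode into
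the Riccati identity and letting the gain tend to zero (Lemma~\ref{lem-delay}).
This replaces the delay-free step, the two crossing lemmas, the two gain-margin
lemmas and the frequency splitting.
\item We show that each protocol state tends to zero, instead of comparing the
protocol states of different agents. Each delay then appears in just one
equation. This also avoids a step of \cite{source} that is not valid for unequal
delays (Remark~\ref{rem-gap}).
\item The pre-compensator comes from one model-matching equation and an observer
(Lemma~\ref{lem-pre}), without squaring down or rank equalization.
\end{itemize}

The theorem, the protocols and the two error variables in the proof are those of
\cite{source}. The underlying mechanism is that of \cite{wang-c,wang-d}: under
low gain only frequencies near those of the target model matter, and there the
gain margin of the Riccati feedback absorbs the delay. The observer-based
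cancellation in Lemma~\ref{lem-pre} follows \cite{yang}. Model matching
\cite{antsaklis}, completion of squares \cite{am} and the low-gain property
\cite{lin} are classical, and we prove what we need of them. Beyond elementary
linear systems theory we quote four standard facts, each stated below: the
spectrum of a Laplacian matrix, the Smith--McMillan form at infinity, the
solvability of Riccati equations, and the characteristic-root test for stability.

\subsection*{Notations and definitions}

We write $X\T$ for the transpose, $X^*$ for the conjugate transpose, $\|\cdot\|$
for the Euclidean and induced norms, $\otimes$ for the Kronecker product, $\col$
for vertical stacking, $\mathbf 1$ for a vector of ones, and $\jj=\sqrt{-1}$. In
continuous time, $\sigma x=\Delta x=\dot x$. In discrete time,
$\sigma x(t)=x(t+1)$ and $\Delta x=\sigma x-x$, and all delays are integers. A
matrix is \emph{stable} if it is Hurwitz in continuous time, or Schur in
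discrete time. A \emph{non-decaying mode} of a linear system is a complex
solution $e^{st}x_0$ with $x_0\ne0$ and $\re s\ge0$.

A weighted directed graph on $\{1,\dots,N\}$ is given by weights $a_{ij}\ge0$
with $a_{ii}=0$, where $a_{ij}>0$ represents an edge from $j$ to $i$. It
contains a \emph{directed spanning tree} if some node has a directed path to
every other node. With $D_{\rm in}=\diag\{\sum_j a_{ij}\}$, its Laplacian matrix
is $L=D_{\rm in}-[a_{ij}]$. We put
\[
\cL=L\quad\text{in continuous time},\qquad
\cL=(I+D_{\rm in})^{-1}L\quad\text{in discrete time}.
\]
Then $\cL\mathbf 1=0$. If there is a directed spanning tree, $0$ is an
algebraically simple eigenvalue of $\cL$, and every other eigenvalue $\nu$
satisfies \cite{ren}
\begin{equation}\label{spec}
\re\nu>0\quad\text{in continuous time},\qquad
|1-\nu|<1\quad\text{in discrete time}.
\end{equation}

A system with strictly proper $p\times m$ transfer matrix $G$ is
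\emph{right-invertible} if $G$ has rank $p$ over the rational functions. It then
has the Smith--McMillan form at infinity \cite{vlk}
\begin{equation}\label{smith}
G(s)=U(s)\begin{pmatrix}\Lambda(s)^{-1}&0\end{pmatrix}V(s),\qquad
\Lambda(s)=\diag\{s^{k_1},\dots,s^{k_p}\},
\end{equation}
where $U$ and $V$ are real rational, square and proper, with proper inverses.
The integers $k_1,\dots,k_p\ge1$ are the \emph{orders of the infinite zeros}.

\section{Problem Formulation}

We use the setting of \cite{source}. For $i=1,\dots,N$, agent $i$ is
\begin{equation}\label{agent}
\sigma x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad z_i=C_i^mx_i,
\end{equation}
where $y_i\in\R^p$ is its output and $z_i$ is its local measurement. The
dimensions of $x_i$, $u_i$ and $z_i$ may depend on $i$.

\begin{definition}
$\mathbb G^N$ is the set of weighted directed graphs on $N$ nodes having a
directed spanning tree.
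\end{definition}

From the network, agent $i$ receives the relative quantities
\begin{equation}\label{zeta}
\zeta_i=\sum_{j=1}^N\cL_{ij}y_j,\qquad \hat\zeta_i=\sum_{j=1}^N\cL_{ij}\eta_j,
\end{equation}
where $\eta_j$ is an internal signal of controller $j$. Each controller consists
of a collaborative protocol with output $v_i$ and a local pre-compensator that
drives the agent. The input delay lies between them, so the pre-compensator
receives
\begin{equation}\label{delay}
\bar v_i(t)=v_i(t-\tau_i),\qquad \tau_i\in[0,\bar\tau]\text{ constant}.
\end{equation}

\begin{problem}\label{prob}
Given $\bar\tau\ge0$, the \textbf{scalable output synchronization problem} asks
for linear controllers of this form, designed from the agent models and
$\bar\tau$ alone, such that $y_i(t)-y_j(t)\to0$ for all $i,j$. This must hold for
every $N$, every graph in $\mathbb G^N$, all delays \eqref{delay} and all
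initial conditions.
\end{problem}

\begin{remark}
The position of the delay is that of the model \cite[(16)]{source}, on which the
proofs there are based. The combined displays \cite[(23), (34)]{source} omit the
delay at the pre-compensator input, and we read them in accordance with that
model. As in \cite{source}, a controller may use the signal $\bar v_i$ but not
the number $\tau_i$, and the agents share a common bound $\bar n_d$ on the
orders of their infinite zeros.
\end{remark}

\begin{assumption}\label{ass}
For every $i$: (1) $(A_i,B_i)$ is stabilizable; (2) $(C_i,A_i)$ is detectable;
(3) $(C_i,A_i,B_i)$ is right-invertible; (4) $(C_i^m,A_i)$ is detectable.
\end{assumption}

\begin{solvability}\label{solv}
Under Assumption~\ref{ass}, Problem~\ref{prob} is solvable for every $\bar\tau$,
in continuous and in discrete time.
\end{solvability}

This is a consequence of Theorem~\ref{thm}; see Remark~\ref{rem-solv}.

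\section{Protocol Design}

\subsection*{Architecture of the protocol}

The pre-compensator uses $z_i$ to give the agent a prescribed target model. The
collaborative protocol uses $\zeta_i$ and $\hat\zeta_i$, and is the same for all
agents.

\subsection{Designing pre-compensators}

Following \cite{source}, a real target model $(C,A,B)$ with $p$ inputs, $p$
outputs and $n$ states is \emph{admissible} if it has three properties.
\begin{enumerate}
\item It is invertible of uniform rank $n_q\ge\bar n_d$ and has no invariant
zeros. That is, $CA^kB=0$ for $0\le k\le n_q-2$, the matrix $CA^{n_q-1}B$ is
nonsingular, and $n=pn_q$.
\item Every eigenvalue $\mu$ of $A$ has $\re\mu\le0$ in continuous time, or
$|\mu|\le1$ in discrete time.
\item $\bar\tau\omega_{\max}<\pi/2$. In continuous time, $\omega_{\max}$ is the
largest $|\omega|$, $\omega\in\R$, for which $\jj\omega$ is an eigenvalue of
$A$. In discrete time, it is the largest $|\omega|$, $\omega\in[-\pi,\pi]$, for
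which $e^{\jj\omega}$ is an eigenvalue of $A$. If $A$ is stable,
$\omega_{\max}=0$.
\end{enumerate}
By the first property, the product of the square matrices
$\mathcal O=\col(C,CA,\dots,CA^{n_q-1})$ and $(B,AB,\dots,A^{n_q-1}B)$ is block
anti-triangular with nonsingular anti-diagonal blocks. Both matrices are
therefore nonsingular. In particular, $(C,A)$ is observable, $(A,B)$ is
controllable, and $B$ and $C$ have rank $p$.

The next statement is due to \cite{yang,wsy}. We give a direct proof.

\begin{lemma}\label{lem-pre}
Let $(C,A,B)$ be admissible, and let agent $i$ satisfy Assumption~\ref{ass} with
infinite zeros of order at most $n_q$. There is a pre-compensator
\begin{equation}\label{pre}
\sigma\xi_i=A_{i,h}\xi_i+B_{i,h}z_i+E_{i,h}\bar v_i,\qquad
u_i=C_{i,h}\xi_i+D_{i,h}\bar v_i,
\end{equation}
and there are linear functions $\bar x_i,\delta_i$ of $(x_i,\xi_i)$, such that
for every input $\bar v_i$,
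\begin{equation}\label{homo}
\sigma\bar x_i=A\bar x_i+B(\bar v_i+C_{i,s}\delta_i),\qquad y_i=C\bar x_i,\qquad
\sigma\delta_i=A_{i,s}\delta_i,
\end{equation}
with constant matrices $C_{i,s}$ and $A_{i,s}$, the latter stable.
\end{lemma}

\begin{proof}
Factor the transfer matrix $G$ of the agent as in \eqref{smith}. Since
$C(sI-A)^{-1}B=O(s^{-n_q})$ as $s\to\infty$, the matrix
\[
W(s)=V(s)^{-1}\begin{pmatrix}\Lambda(s)\\0\end{pmatrix}U(s)^{-1}\,C(sI-A)^{-1}B
\]
is proper, and $GW=C(sI-A)^{-1}B$. Generate $u_i$ by a realization of $W$ with
state $\theta$ and input $r$. Its cascade with the agent is a system
$(\tilde C,\tilde A,\tilde B)$ with state $\col(x_i,\theta)$, and
$\tilde C\tilde A^k\tilde B=CA^kB$ for all $k\ge0$.

As $\mathcal O$ is nonsingular, there is a matrix $T$ with
\[
CA^kT=\tilde C\tilde A^k,\qquad 0\le k\le n_q-1.
\]
Then $CT=\tilde C$, and $\mathcal OT\tilde B=\mathcal OB$ gives $T\tilde B=B$.
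Moreover, $CA^k(T\tilde A-AT)=0$ for $0\le k\le n_q-2$. The common kernel of
these matrices $CA^k$ has dimension $p$ and contains the range of $B$, so it
equals that range. Hence $T\tilde A=AT+B\,(J_1\ \ J_2)$ for some $J_1,J_2$, and
$\bar x_i=T\col(x_i,\theta)$ satisfies
\[
\sigma\bar x_i=A\bar x_i+B(r+J_1x_i+J_2\theta),\qquad y_i=C\bar x_i .
\]
Choose $H$ such that $A_{i,s}=A_i-HC_i^m$ is stable, and set
\[
\sigma\check x=A_i\check x+B_iu_i+H(z_i-C_i^m\check x),\qquad
r=\bar v_i-J_1\check x-J_2\theta .
\]
This controller has the form \eqref{pre} with $\xi_i=\col(\theta,\check x)$. It
gives \eqref{homo} with $\delta_i=x_i-\check x$ and $C_{i,s}=J_1$.
\end{proof}

\begin{remark}
Only \eqref{homo} is used below, so the proof applies equally to the
pre-compensators of \cite{yang,wsy} used in \cite{source}. As in \cite{source},
the conclusion concerns outputs. Nothing is claimed about modes of a compensated
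agent that are invisible in $y_i$, and these need not be stable.
\end{remark}

\subsection{Designing collaborative protocols for compensated agents}

Since $(A,B)$ is controllable, for each $\eps\in(0,1]$ the following Riccati
equation has a unique positive definite solution $P_\eps$ \cite{am}. For
continuous-time MAS, the equation and the associated matrices are
\begin{equation}\label{care}
A\T P_\eps+P_\eps A+\eps I=K_\eps\T R_\eps K_\eps,\qquad
R_\eps=I,\qquad K_\eps=B\T P_\eps .
\end{equation}
For discrete-time MAS, they are
\begin{equation}\label{dare}
A\T P_\eps A-P_\eps+\eps I=K_\eps\T R_\eps K_\eps,\qquad
R_\eps=I+B\T P_\eps B,\qquad K_\eps=R_\eps^{-1}B\T P_\eps A .
\end{equation}
Put $M=I$ in continuous time and $M=A$ in discrete time, and choose $F$ such
that $A-FC$ is stable. The agents exchange $\eta_i=\col(\chi_i,\bar v_i)$, so
$\hat\zeta_i$ consists of $\hat\zeta_{i1}=\sum_j\cL_{ij}\chi_j$ and
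$\hat\zeta_{i2}=\sum_j\cL_{ij}\bar v_j$. The two protocols
\cite[(17), (28)]{source} then read
\begin{equation}\label{prot}
\left\{\begin{aligned}
\sigma\hat x_i&=A\hat x_i+B\hat\zeta_{i2}+F(\zeta_i-C\hat x_i),\\
\sigma\chi_i&=A\chi_i+B\bar v_i+M(\hat x_i-\hat\zeta_{i1}),\\
v_i&=-\rho K_\eps\chi_i .
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{thm}
In continuous or discrete time, fix $\bar\tau\ge0$, an admissible target model
$(C,A,B)$, a matrix $F$ with $A-FC$ stable, and a gain
\begin{equation}\label{rho}
\rho>\frac1{2\cos(\bar\tau\omega_{\max})}.
\end{equation}
There is an $\eps^*\in(0,1]$, depending only on $A$, $B$, $\bar\tau$ and $\rho$,
such that the following holds for every $\eps\in(0,\eps^*]$.

Take any number $N$ of agents \eqref{agent} that satisfy Assumption~\ref{ass}
and have infinite zeros of order at most $n_q$, with any pre-compensators as in
the statement of Lemma~\ref{lem-pre}. Then, for every graph in $\mathbb G^N$,
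all delays \eqref{delay} and all initial conditions, protocol \eqref{prot} makes
every difference $y_i-y_j$ tend to zero exponentially.
\end{theorem}

\begin{proof}
We may assume $N\ge2$. Symbols without the index $i$ denote stacked vectors, and
$A_s=\diag\{A_{i,s}\}$, $C_s=\diag\{C_{i,s}\}$.

\textbf{Step 1: the cascade.} Let $\Pi=(I_{N-1}\ \ {-\mathbf 1})$, and let $S$
consist of the first $N-1$ columns of $\cL$. Since $\cL\mathbf 1=0$, we have
$\cL=S\Pi$. Define
\[
\bar e=(\cL\otimes I)\bar x-\hat x,\qquad e=(\Pi\otimes I)(\bar x-\chi),
\]
so that $\hat x-(\cL\otimes I)\chi=(S\otimes I)e-\bar e$. The delayed signal
$\bar v$ cancels from both $\sigma\bar e$ and $\sigma e$, and \eqref{homo} and
\eqref{prot} give
\begin{equation}\label{cascade}
\begin{aligned}
\sigma\delta&=A_s\delta,\\
\sigma\bar e&=\bigl(I\otimes(A-FC)\bigr)\bar e+(\cL\otimes B)C_s\delta,\\
\sigma e&=(I\otimes A-\Pi S\otimes M)e+(\Pi\otimes M)\bar e
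          +(\Pi\otimes B)C_s\delta,\\
\sigma\chi&=\col_i\bigl(A\chi_i(t)-\rho BK_\eps\chi_i(t-\tau_i)\bigr)
          +(S\otimes M)e-(I\otimes M)\bar e .
\end{aligned}
\end{equation}

\textbf{Step 2: its modes.} The matrices $A_s$ and $A-FC$ are stable. Because
$\det(sI-S\Pi)=s\det(sI-\Pi S)$, the eigenvalues of $\Pi S$ are the nonzero
eigenvalues $\nu$ of $\cL$. Triangularizing $\Pi S$ shows that
$I\otimes A-\Pi S\otimes M$ has the eigenvalues $\mu-\nu$ in continuous time and
$(1-\nu)\mu$ in discrete time, where $\mu$ runs over the eigenvalues of $A$. By
\eqref{spec} and admissibility, this matrix is stable too.

A non-decaying mode of \eqref{cascade} must therefore have, in turn, $\delta=0$,
$\bar e=0$ and $e=0$. Some $\chi_i$ is then a non-decaying mode of
\[
\sigma\chi_i(t)=A\chi_i(t)-\rho BK_\eps\chi_i(t-\tau_i),
\]
which is impossible for $\eps\le\eps^*$, with $\eps^*$ from
Lemma~\ref{lem-delay}. By Lemma~\ref{lem-test}, all solutions of \eqref{cascade}
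decay exponentially. So does
\[
\col(y_1-y_N,\dots,y_{N-1}-y_N)=(I\otimes C)e+(\Pi\otimes C)\chi .\qedhere
\]
\end{proof}

\begin{remark}\label{rem-solv}
Theorems 1 and 2 of \cite{source} follow by taking for their $\rho^*$ any number
satisfying \eqref{rho}, which is also the bound given in their proofs.
Solvability Condition~\ref{solv} follows because an admissible target exists for
every $\bar\tau$. In continuous time, take $p$ chains of $n_q$ integrators. In
discrete time, add $I$ to the state matrix of that model. Both have
$\omega_{\max}=0$.
\end{remark}

\begin{remark}\label{rem-gap}
The closed-loop equations in \cite{source} are written for $\chi_i-\chi_N$. They
use $(\chi_i-\chi_N)(t-\tau_i)$ in place of $\chi_i(t-\tau_i)-\chi_N(t-\tau_N)$,
and these differ in general when $\tau_i\ne\tau_N$. System \eqref{cascade}
retains all $N$ states $\chi_i$ and needs no such substitution.
\end{remark}

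\section{Appendix}

\subsection{Stability of delayed systems}

The only fact we use about delay equations is the characteristic-root test. For
continuous time, see \cite[Chapter~7]{hale}. In discrete time it is the usual
eigenvalue test, applied to the vector of current and past states.

\begin{lemma}\label{lem-test}
Consider $\sigma x(t)=M_0x(t)+\sum_{k=1}^mM_kx(t-\tau_k)$, with constant matrices
and constant delays $\tau_k\ge0$. If it has no non-decaying mode, then all its
solutions tend to zero exponentially.
\end{lemma}

\subsection{Robustness of low-gain}

In this subsection $(C,A,B)$ is admissible. Along any complex solution of
$\sigma x=Ax+Bu$, expanding the left side below and substituting \eqref{care} or
\eqref{dare} gives
\begin{equation}\label{square}
\Delta(x^*P_\eps x)=(u+K_\eps x)^*R_\eps(u+K_\eps x)-\|u\|^2-\eps\|x\|^2 .
\end{equation}
We first prove the standard low-gain property \cite{lin}.

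\begin{lemma}\label{lem-low}
As $\eps\to0$ we have $P_\eps\to0$, and hence $K_\eps\to0$ and $R_\eps\to I$.
\end{lemma}

\begin{proof}
Let $u$ be a fixed stabilizing state feedback. Integrating or summing
\eqref{square} over $t\ge0$ bounds $x(0)^*P_\eps x(0)$ by the integral or sum of
$\|u\|^2+\|x\|^2$. So $P_\eps$ is bounded, and it suffices to show that every
limit point $P\succeq0$ is zero. With its associated $K$ and $R\succeq I$, such
a $P$ satisfies \eqref{care} or \eqref{dare} with $\eps=0$.

We claim that, for every eigenvalue $\mu$ of $A$ and every complex vector $x$,
\begin{equation}\label{peel}
P(A-\mu I)x=0\quad\Longrightarrow\quad Px=0 .
\end{equation}
Put $w=Px$, so that $PAx=\mu w$. The Riccati equation gives
\[
K\T RKx=A\T w+\mu w\quad\text{(continuous time)},\qquad
K\T RKx=\mu A\T w-w\quad\text{(discrete time)}.
\]
Multiply by $x^*$ and use $x^*A\T w=\bar\mu\,x^*Px$. Then $(Kx)^*R(Kx)$ equals
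$2(\re\mu)\,x^*Px$ or $(|\mu|^2-1)\,x^*Px$, respectively. This is nonpositive,
so $Kx=0$. In continuous time we obtain $A\T w=-\mu w$ and $B\T w=0$. In
discrete time we obtain $\mu A\T w=w$ and $\mu B\T w=0$. Since $(A,B)$ is
controllable, $w=0$ in both cases.

By the Cayley--Hamilton theorem, $P(A-\mu_1I)\cdots(A-\mu_nI)=0$, where
$\mu_1,\dots,\mu_n$ are the eigenvalues of $A$. Removing the factors one at a
time by \eqref{peel} leaves $P=0$.
\end{proof}

\begin{lemma}\label{lem-delay}
Let $\rho$ satisfy \eqref{rho}. There is an $\eps^*\in(0,1]$, depending only on
$A$, $B$, $\bar\tau$ and $\rho$, such that
\[
\sigma x(t)=Ax(t)-\rho BK_\eps x(t-\tau)
\]
has no non-decaying mode for any $\eps\in(0,\eps^*]$ and any delay
$\tau\in[0,\bar\tau]$.
\end{lemma}

\begin{proof}
Let $x=e^{st}x_0$ be a non-decaying mode. In discrete time we may take
$|\im s|\le\pi$. Along this mode the input is $u=-\lambda K_\eps x$, where
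$\lambda=\rho e^{-s\tau}$ and $|\lambda|\le\rho$. Since $x^*P_\eps x$ is
nondecreasing, \eqref{square} gives
\[
0<\eps\|x_0\|^2\le
\bigl(\|R_\eps\|\,|1-\lambda|^2-|\lambda|^2\bigr)\|K_\eps x_0\|^2,
\]
and therefore
\begin{equation}\label{margin}
|\lambda|^2<\|R_\eps\|\,|1-\lambda|^2 .
\end{equation}

Suppose such modes exist along a sequence $\eps\to0$, with $s$ and $\tau$
depending on $\eps$. The number $s$ (in discrete time, $e^s$) is an eigenvalue
of $A-\lambda BK_\eps$, and this matrix tends to $A$ by Lemma~\ref{lem-low}. So
$s$ stays bounded, and along a subsequence $s\to s_0$ and
$\tau\to\tau_0\in[0,\bar\tau]$. Now $\re s_0\ge0$, and $s_0$ (in discrete time,
$e^{s_0}$) is an eigenvalue of $A$. By admissibility, $s_0=\jj\omega$ with
$|\omega|\le\omega_{\max}$. Thus $\lambda\to\lambda_0=\rho e^{-\jj\omega\tau_0}$,
and
\[
\re\lambda_0\ge\rho\cos(\bar\tau\omega_{\max})>\tfrac12 .
\]
But $R_\eps\to I$, so \eqref{margin} gives $|\lambda_0|\le|1-\lambda_0|$, that
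is, $\re\lambda_0\le\frac12$. This is a contradiction.
\end{proof}

\end{document}
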